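\documentclass[aps,pre,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SH}{\mathcal{S}(\mathcal{H})}
\newcommand{\RR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Fixed points and trivial outputs in finite-dimensional quantum reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mart\'inez-Pe\~na and Ortega proved that a contractive quantum reservoir has a constant filter exactly when the fixed point of its channel does not depend on the input. That criterion concerns the whole density matrix, and it fails when only some observables are measured. This paper extends it to partial and nonlinear readouts by using the fixed points of products of channels, that is, the steady responses to periodic inputs. For a $d$-dimensional reservoir with an analytic input encoding and $m$ independent measured observables, the output is constant if and only if it is constant on the inputs of period $d^2-m$. No shorter period has this property, whatever the observables. For a general analytic readout, the optimal period is one more than the dimension of its level set. One random input of that period decides the question almost surely, and contractivity can be replaced by the assumption that a single channel is mixing. For arbitrary encodings, a period quadratic in $d^2-m$ is shown to suffice. The optimal period for deciding whether two analytic reservoirs implement the same filter is also obtained.
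\end{abstract}

\maketitle

\section{Introduction}

Quantum reservoir computing (QRC) uses a driven open quantum system to process time series \cite{fujii,chen,review}. Each classical input selects a quantum channel, some observables are measured after the channel has acted, and a function of their expectation values is trained on the task. The dynamics itself is not trained, which makes the method attractive for noisy devices. It also means that the dynamics has to be suitable from the start.

A suitable reservoir must forget its initial state, a requirement known as the {\it echo state property} (ESP), and it must keep responding to its input. The second requirement was characterized by Mart\'inez-Pe\~na and Ortega \cite{MO}. They showed that if the channels are uniformly contractive on traceless operators, then the reservoir filter is constant if and only if all the channels have the same fixed point.

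The same authors later extended this statement to general state-space contractions and gave sufficient conditions for the filter to be injective \cite{MO2}. Kobayashi, Tran, and Nakajima derived a nonstationary form of the ESP from forgetting and the injectivity of the fixed-point map \cite{KTN}. The criterion also appears in recent work on monitored and noisy reservoirs \cite{monitored,ceiling}. In these works it is a statement about the entire density matrix, whereas an experiment has access only to a readout. The analogous statement for readouts is false. A readout can take the same value at all the fixed points and still respond to inputs that vary in time, as Example \ref{ex:qubit} shows for one of the models of \cite{MO}.

This paper finds the fixed-point criterion that holds for readouts. Single channels are replaced by products of $P$ channels, and the problem is to determine how large $P$ must be. Let $d$ be the dimension of the Hilbert space and $m$ the number of independent measured observables. Theorem \ref{th:general} shows that $P=\binom{d^2-m+1}{2}$ is enough for every encoding, with no contractivity assumption. The case $m=d^2-1$, $P=1$ gives the theorem of \cite{MO}. Our main result, Theorem \ref{th:main}, treats analytic encodings, which include the usual amplitude, gate-angle, and Hamiltonian encodings. For them the condition becomes
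\begin{equation}\label{eq:tradeoff}
m+P\geq d^2 .
\end{equation}
The theorem also covers nonlinear analytic readouts, with a period that does not depend on their degree. Theorem \ref{th:sharp} shows that \eqref{eq:tradeoff} is optimal for every $d$ and every choice of observables.

Several ideas come from other fields. For linear readouts, finite tests based on {\it transient} responses from a given initial state belong to the realization theory of state-affine systems \cite{sontagreal,PORD}. The proof of Theorem \ref{th:general} adapts the greedy construction of homing and reset words for automata \cite{hibbard,rystsov}. Generic inputs and generic ranks are standard tools in discrete-time nonlinear control \cite{sontagobs,JS,SW}. There the initial state is chosen independently of the input, while here it is determined by the input through the periodicity constraint. Lemma \ref{lem:rank} and Proposition \ref{prop:closing} deal with that constraint. Finally, deducing an identity from periodic orbits is in the spirit of Liv\v{s}ic's theorem \cite{livsic}, which uses orbits of all periods. We are not aware of an earlier version of the period bounds proved here.

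Section \ref{sec:def} fixes the notation and describes the long-term states of a reservoir. Section \ref{sec:results} contains the theorems, their proofs, and examples. Their scope is discussed in Section \ref{sec:discussion}, and Section \ref{sec:conclusions} lists the questions that remain open.

\section{Definitions}\label{sec:def}

\subsection{Quantum definitions}\label{sec:qdef}

Let $\mathcal H$ be a Hilbert space of finite dimension $d\geq2$, and let $\SH$ be its compact convex set of density matrices. Given a Hilbert--Schmidt orthonormal basis $B_1,\dots,B_{d^2-1}$ of the traceless Hermitian operators, we write
\begin{equation}
\rho=\frac Id+\sum_i x_iB_i .
\end{equation}
The {\it Bloch vector} $\mathbf x$ identifies $\SH$ with a convex body in $\mathbb R^{d^2-1}$.

A {\it quantum channel} is a completely positive trace-preserving linear map. It does not increase trace distances, and it acts on Bloch vectors as $\mathbf x\mapsto p\mathbf x+q$. The matrix $p$ is real and has its spectrum in the closed unit disk. The channel is {\it mixing} if its iterates send all states to one fixed point. This happens exactly when $p$ has no eigenvalue of modulus one \cite{burgarth}. The convergence is then uniform, and the fixed point has Bloch vector $(I-p)^{-1}q$. Since the spectrum of $p$ is closed under conjugation, mixing is equivalent to
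\begin{equation}\label{eq:mixing}
\det(I-p\otimes p)\neq0 .
\end{equation}

The channel with $p=0$ and $q=0$ has a positive definite Choi matrix. Hence every sufficiently small real pair $(p,q)$ defines a channel, and this channel is strictly contractive in the trace norm. We use this fact to build examples.

\subsection{RC definitions}

A {\it QRC system} $T$ is a continuous family of channels $T_z$, indexed by the inputs $z$ in a nonempty set $D_n\subset\mathbb R^n$. A {\it readout} is a continuous map $h:\SH\to\mathbb R^m$. A {\it solution} for $\mathbf z\in(D_n)^{\mathbb Z}$ is a sequence of states with
\begin{equation}
\rho_t=T_{z_t}(\rho_{t-1}),\qquad t\in\mathbb Z,
\end{equation}
and its {\it output} is the sequence $h(\rho_t)$. The system has the ESP if each input has exactly one solution $U_T(\mathbf z)$. In that case $U_T$ is the {\it filter} and $U_T^h(\mathbf z)_t=h(U_T(\mathbf z)_t)$ is the {\it output filter}. The contractivity hypothesis of \cite{MO} implies the ESP.

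For a word $w=(w_1,\dots,w_P)$ of inputs we write
\begin{equation}
T_w=T_{w_P}\circ\dots\circ T_{w_1},
\end{equation}
and $(p_w,q_w)$ denotes its Bloch representation. The empty word gives the identity. If $T_w$ is mixing, $\rho^*(w)$ is its fixed point. An input is {\it $P$-periodic} if $z_{t+P}=z_t$ for all $t$. A set is {\it invariant} if every $T_z$ maps it into itself.

\begin{lemma}\label{lem:R}
Let $T$ be a QRC system.

(i) If $C\subset\SH$ is nonempty, closed, and invariant, then every input has a solution with values in $C$.

(ii) If some $T_a$ is mixing, there is a smallest nonempty closed invariant set $\RR\subset\SH$. It contains $\rho^*(w)$ whenever $T_w$ is mixing. For each $\rho\in\RR$, the states $T_u(\rho)$, with $u$ a word, are dense in $\RR$.

(iii) If $T$ has the ESP, then $T_w$ is mixing for every nonempty word $w$, and $\RR$ is the closure of the set of values of the filter.

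(iv) Suppose that some $T_a$ is mixing and that the inputs are independent, with a common law of full support in $D_n$. Then almost surely the solution is unique and its values form a dense subset of $\RR$.
\end{lemma}

\begin{proof}
(i) Start at a point of $C$ at time $-N$, let $N\to\infty$, and extract a diagonal subsequence.

(ii) A nonempty closed invariant set contains $\rho^*(w)$ for every mixing $T_w$, as one sees by iterating $T_w$. It therefore contains the closure $\RR$ of the set of all $T_u(\rho^*(a))$, which is itself invariant. The density claim follows from minimality.

(iii) The nested compact sets $T_w^N(\SH)$ have an intersection that $T_w$ maps onto itself. Each point of the intersection is thus the value at time zero of a solution for the input that repeats $w$. By the ESP the intersection is a single point, so $T_w$ is mixing. The filter takes values in $\RR$ by (i). It takes the value $T_u(\rho^*(a))$ after the input history $\cdots aaau$.

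(iv) For large $M$, every word close to $a^M$ at least halves trace distances. Almost surely infinitely many disjoint such words occur in the past, so the solution is unique. It lies in $\RR$ by (i). An open set that meets $\RR$ contains some $T_u(\rho^*(a))$. For large $M$, every word close to $a^Mu$ maps all of $\SH$ into that open set, and such a word occurs almost surely. Apply this to a countable base of open sets.
\end{proof}

Thus, under the ESP, {\it $h=c$ on $\RR$ if and only if the output filter is constant and equal to $c$}. If we only know that one channel is mixing, the same condition says that the output is almost surely equal to $c$ for the random inputs in (iv).

A readout is {\it linear of rank $m$} if
\begin{equation}
h(\rho)=(\tr(O_1\rho),\dots,\tr(O_m\rho)),
\end{equation}
where $m\geq1$ and $I,O_1,\dots,O_m$ are linearly independent Hermitian operators. A readout is {\it analytic} if it extends to a real-analytic map on a neighborhood of $\SH$ in $\mathbb R^{d^2-1}$. The {\it dimension} of a level set $h^{-1}(c)\subset\SH$ is the largest dimension of a submanifold contained in it, and is taken to be zero for the empty set. It is at most $d^2-1-m$ for a linear readout of rank $m$, and at most $d^2-2$ for any nonconstant analytic readout.

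The system $T$ is {\it analytic} if $D_n$ contains a connected open set $D\subset\mathbb R^n$ that is dense in $D_n$ and on which $z\mapsto T_z$ is real-analytic. This allows the encoding $\sqrt{1-z}\,|0\rangle+\sqrt z\,|1\rangle$, $z\in[0,1]$, of \cite{fujii}. We call $T$ {\it admissible} if it is analytic and some $T_a$ is mixing. Every analytic system with the ESP is admissible. By continuity, we may take $a\in D$, and the words in Lemma \ref{lem:R}(ii) may be restricted to letters in $D$.

We repeatedly use the following fact \cite{mityagin}: a real-analytic function on a connected open set either vanishes identically or has a zero set of Lebesgue measure zero.

\section{Results}\label{sec:results}

\subsection{Arbitrary input encodings}

We start with a criterion that makes no assumption on the input set or on the dynamics.

\begin{theorem}\label{th:general}
Let $T$ be a QRC system, $h$ a linear readout of rank $m$, $c\in\mathbb R^m$, and $P\geq\binom{d^2-m+1}{2}$. The following are equivalent:

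(i) There is a state $\rho$ such that $h(T_u(\rho))=c$ for all words $u$.

(ii) Every $P$-periodic input has a $P$-periodic solution whose output is constantly $c$.

If $T$ has the ESP, this says that $U_T^h\equiv c$ if and only if $h(\rho^*(w))=c$ for all $w\in(D_n)^P$.
\end{theorem}

\begin{proof}
The states that satisfy (i) form a compact convex invariant set $C$. If $C$ is nonempty, each $T_w$ has a fixed point in $C$, and (ii) follows.

For the converse, set $\nu=d^2-m$. Let $W$ be the real $\nu$-dimensional space of Hermitian operators $X$ with $\tr(O_iX)=c_i\tr X$ for all $i$, and define
\[
W_j=\{X\mid T_u(X)\in W\text{ for all }|u|\leq j\}.
\]
We have $W_0=W$ and $W_{j+1}=W\cap\bigcap_zT_z^{-1}(W_j)$. Hence these spaces decrease strictly until they reach the largest invariant subspace $K$ of $W$. In particular, for each $j$ either $W_j=K$ or $\dim W_j\leq\nu-j$. We must find a state in $K$.

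For a word $u$, let $E_u$ be the sum of $K$ and the space of all $T_u(X)$ such that $T_{u'}(X)\in W$ for every prefix $u'$ of $u$, including the empty word and $u$ itself. Then $K\subset E_u\subset W$, and $E_u=W$ for the empty word.

Suppose that $E_u\neq K$, and let $i=\dim E_u$. Then $E_u\not\subset W_{\nu-i+1}$, so there is a word $v$ of length at most $\nu-i+1$ for which
\[
E'=\{X\in E_u\mid T_v(X)\in W\}
\]
is a proper subspace of $E_u$. We have $E_{uv}\subset K+T_v(E')$, with $K\subset E'$ and $T_v(K)\subset K$. Therefore $\dim E_{uv}\leq\dim E'<i$.

Repeating this step gives a word $w$ with $E_w=K$ and length at most $\sum_{i=1}^\nu(\nu-i+1)\leq P$. Appending letters preserves $E_w=K$, so we may assume $|w|=P$. The solution that (ii) provides for this word satisfies $\rho_0=T_w(\rho_0)\in E_w=K$, which proves (i).

Assume now the ESP. If $C$ is nonempty, the filter takes values in $C$ by Lemma \ref{lem:R}(i), so $U_T^h\equiv c$. Conversely, if $U_T^h\equiv c$, every value of the filter belongs to $C$. Finally, the states of the $P$-periodic solutions are exactly the $\rho^*(w)$ with $|w|=P$.
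\end{proof}

When $m=d^2-1$, the readout determines the state and $P=1$ is allowed. This recovers the characterization of constant filters in \cite{MO}.

\subsection{Fixed points of analytic systems}

In this subsection $T$ is admissible. We write
\[
\Omega_P=\{w\in D^P\mid T_w\text{ is mixing}\},
\]
and we denote the cyclic shift by $\theta w=(w_2,\dots,w_P,w_1)$. The set $\Omega_P$ need not be connected, so analytic continuation on it requires an argument.

\begin{lemma}\label{lem:identity}
(i) The set $\Omega_P$ is open, has full measure in $D^P$, and is preserved by $\theta$. The map $\rho^*$ is analytic on $\Omega_P$, and
\begin{equation}\label{eq:shift}
\rho^*(\theta w)=T_{w_1}(\rho^*(w)).
\end{equation}

(ii) Let $G$ be analytic on a neighborhood of $\SH\times D^P$. If $g(w)=G(\rho^*(w),w)$ vanishes on a subset of $\Omega_P$ of positive measure, then it vanishes on $\Omega_P$.
\end{lemma}

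\begin{proof}
(i) By \eqref{eq:mixing}, the complement of $\Omega_P$ is the zero set of an analytic function, and this function is nonzero at $(a,\dots,a)$. The matrices $p_w$ and $p_{\theta w}$ have the same spectrum, so $\theta$ preserves $\Omega_P$. The Bloch vector $(I-p_w)^{-1}q_w$ is analytic there. Equation \eqref{eq:shift} follows from $T_{\theta w}\circ T_{w_1}=T_{w_1}\circ T_w$.

(ii) The zero set of $g$ has positive measure in one of the countably many components of $\Omega_P$, so $g$ vanishes on that component. Let $B\subset D^P$ be any open ball such that $g$ vanishes on a nonempty open subset $A$ of $B\cap\Omega_P$. Given $w\in B\cap\Omega_P$, take an open segment $J\subset B$ through $w$ and a point of $A$.

The set $J\setminus\Omega_P$ is discrete in $J$. Away from it, the Bloch coordinates of $\rho^*$ are bounded quotients of analytic functions of one variable. Their singularities are therefore removable, and $\rho^*$ extends to an analytic map $J\to\SH$. So $g$ extends analytically to $J$ and vanishes on a subinterval, which gives $g(w)=0$.

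Thus $g=0$ on $B\cap\Omega_P$. Since $\Omega_P$ is dense and $D^P$ is connected, chains of overlapping balls carry the conclusion to all of $\Omega_P$.
\end{proof}

For $0\leq i\leq P$, let $b_i$ be the largest rank on $\Omega_P$ of the Jacobian of $\rho^*$ with respect to the last $i$ letters of $w$. We write $r_P=b_P$ for the largest rank of the full Jacobian.

The minors of these Jacobians are analytic functions on $D^P$ divided by powers of $\det(I-p_w)$. Each maximum is therefore attained on a dense open set. We call $w\in\Omega_P$ {\it regular} if all the maxima are attained at all the cyclic shifts of $w$. Regular words form a dense open set preserved by $\theta$.

\begin{lemma}\label{lem:rank}
If $r_P\leq i\leq P$, then $b_i=r_P$.
\end{lemma}

\begin{proof}
We have $0=b_0\leq b_1\leq\dots\leq b_P=r_P$. It suffices to show that $b_{i+1}=b_i$ implies $b_{i+2}=b_{i+1}$ when $i+2\leq P$, since the sequence then increases strictly until it reaches $r_P$.

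Let $w$ be regular and assume $b_{i+1}=b_i$. The columns of the Jacobian that belong to the letter $w_{P-i}$ are then combinations of those that belong to later letters. So for each $\zeta\in\mathbb R^n$ there is a variation $\delta=(\delta_1,\dots,\delta_P)$ with
\[
\delta_t=0\ \ (t<P-i),\quad \delta_{P-i}=\zeta,\quad \mathrm d\rho^*(w)\,\delta=0 .
\]
Because $P-i\geq2$, we have $\delta_1=0$. Differentiating \eqref{eq:shift} along $\delta$ therefore gives
\[
\mathrm d\rho^*(\theta w)\,\theta\delta=T_{w_1}\big(\mathrm d\rho^*(w)\,\delta\big)=0 .
\]
The variation $\theta\delta$ equals $\zeta$ at position $P-i-1$ and vanishes before it. Hence, at $\theta w$, the columns for position $P-i-1$ are combinations of the later columns. As $\theta w$ is regular, $b_{i+2}=b_{i+1}$.
\end{proof}

The next proposition is the main step. It shows that when $r_P<P$, a trajectory driven by a nearly periodic input passes exactly through states of $P$-periodic solutions.

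\begin{proposition}\label{prop:closing}
Let $j\geq1$ and $P\geq r_P+j$. There is a state $\rho_0\in\RR$ with the following property. For every $L\geq0$ there are a nonempty open set $A\subset D^L\times D^j$ and a submanifold $Y$ of dimension $r_P$ such that, for each $(u,v)\in A$,
\begin{equation}\label{eq:closing}
T_u(\rho_0)=\rho^*(w')\in Y
\end{equation}
for some word $w'\in\Omega_P$ that begins with $v$.
\end{proposition}

\begin{proof}
Fix a regular word $w$, extend it periodically, and put $\rho_t=\rho^*(\theta^tw)$. By the constant rank theorem, $\theta^tw$ has an open neighborhood $N_t$ of regular words that $\rho^*$ maps submersively onto an embedded submanifold $Y_t$ of dimension $r_P$.

Lemma \ref{lem:rank} gives $b_{P-j}=r_P$. Thus variations of the last $P-j$ letters already produce the whole tangent space of $Y_t$, and the map
\[
\Psi_t(w')=(\rho^*(w'),w'_1,\dots,w'_j)
\]
is a submersion from $N_t$ to $Y_t\times D^j$. Submersions are open maps, so
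\[
V_t=\Psi_t\big(N_t\cap\theta^{-1}N_{t+1}\big)
\]
is an open neighborhood of $(\rho_t,w_{t+1},\dots,w_{t+j})$ in $Y_t\times D^j$. If $(\rho,v)\in V_t$, then $\rho=\rho^*(w')$ for a word $w'$ that begins with $v$ and satisfies $\theta w'\in N_{t+1}$. By \eqref{eq:shift},
\begin{equation}\label{eq:step}
T_{v_1}(\rho)=\rho^*(\theta w')\in Y_{t+1}.
\end{equation}

Let $(z_1,\dots,z_{L+j})$ be close to $(w_1,\dots,w_{L+j})$. Put $\rho'_0=\rho_0$ and $\rho'_t=T_{z_t}(\rho'_{t-1})$. By continuity, $\rho'_t$ is close to $\rho_t$ for $t\leq L$. So if the inputs are close enough, then for each $t\leq L$,
\[
\rho'_t\in Y_t\ \Longrightarrow\ (\rho'_t,z_{t+1},\dots,z_{t+j})\in V_t .
\]
By \eqref{eq:step}, the right-hand side implies $\rho'_{t+1}\in Y_{t+1}$. Since $\rho'_0\in Y_0$, induction gives $(\rho'_L,z_{L+1},\dots,z_{L+j})\in V_L$. This is \eqref{eq:closing} with $Y=Y_L$.
\end{proof}

A first consequence is that fixed points determine the number of directions in which the input can move the long-term state. Define the {\it effective dimension} $e\leq d^2-1$ as the largest rank of the differential of $u\mapsto T_u(\rho)$, over all $\rho\in\RR$, $L\geq1$, and $u\in D^L$.

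\begin{theorem}\label{th:rank}
For an admissible system and every $P\geq1$,
\begin{equation}
\min(P,e)\leq r_P\leq\min(nP,e).
\end{equation}
In particular, $r_P=\min(P,e)$ for scalar inputs.
\end{theorem}

\begin{proof}
Clearly $r_P\leq nP$. Differentiating the fixed-point equation shows that $(I-p_w)\,\mathrm d\rho^*(w)$ is the differential of $u\mapsto T_u(\rho)$ at $u=w$, with $\rho=\rho^*(w)\in\RR$ held fixed. Since $I-p_w$ is invertible, $r_P\leq e$.

It remains to show that $r_P<P$ implies $e\leq r_P$. Apply Proposition \ref{prop:closing} with $j=1$. For each $L$, the analytic map $u\mapsto T_u(\rho_0)$ has rank at most $r_P$ on a nonempty open set, and hence on all of $D^L$. Freezing an initial part $u'$ of the word, we see that $u\mapsto T_u(\rho)$ has rank at most $r_P$ for every $\rho=T_{u'}(\rho_0)$. These states are dense in $\RR$, and the vanishing of minors passes to limits.
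\end{proof}

For $P=1$ the theorem gives $r_1=0$ if and only if $e=0$, which is the criterion of \cite{MO} in differential form.

\subsection{Characterization of trivial outputs}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $T$ be an admissible QRC system, $h$ an analytic readout, and $c\in\mathbb R^m$. Let
\begin{equation}
P\geq1+\dim h^{-1}(c).
\end{equation}
The following are equivalent:

(i) $h=c$ on $\RR$. Under the ESP, this means that $U_T^h\equiv c$.

(ii) $h(\rho^*(w))=c$ for every $w\in\Omega_P$.

(iii) $h(\rho^*(w))=c$ on a subset of $\Omega_P$ of positive measure.

In particular, every $P\geq d^2-m$ can be used for a linear readout of rank $m$, and every $P\geq d^2-1$ can be used for any analytic readout.
\end{theorem}

\begin{proof}
Statement (i) implies (ii) because $\rho^*(w)\in\RR$. Statements (ii) and (iii) are equivalent by Lemma \ref{lem:identity}.

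Assume (ii). By the constant rank theorem, $\rho^*(\Omega_P)$ contains a submanifold of dimension $r_P$, and this submanifold lies in $h^{-1}(c)$. Hence $r_P<P$, and Proposition \ref{prop:closing} applies with $j=1$. For each $L$, the analytic function $u\mapsto h(T_u(\rho_0))$ equals $c$ on a nonempty open subset of $D^L$, and therefore on all of $D^L$. The states $T_u(\rho_0)$ are dense in $\RR$, so (i) holds.

The last assertion follows from the bounds on the dimension of level sets in Section \ref{sec:def}, the case of constant $h$ being trivial.
\end{proof}

The only possible value of $c$ in (i) is $h(\rho^*(a))$. It is thus enough to compare the steady output for the constant input $a$ with $h(\rho^*(w))$ for one word $w$ drawn from a probability density. Almost surely, the two agree exactly when the output is trivial. With a longer period the reference value is not needed, and all observables can be tested at once.

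\begin{corollary}\label{cor:single}
Let $T$ be admissible.

(i) Let $h$ be analytic and not constant on $\RR$, and let $P\geq d^2$. Then, for almost every $P$-periodic input, the output varies in time.

(ii) Let $P\geq2d^2-2$. Then, for almost every $P$-periodic input, the states of the solution have the same linear span as $\RR$. An observable therefore has constant expectation along this one solution if and only if it has constant expectation on $\RR$.
\end{corollary}

\begin{proof}
Let $j\geq1$ and $P\geq d^2-1+j$, and let $G$ be analytic near $\SH\times D^j$. Suppose that $G(\rho^*(w),w_1,\dots,w_j)$ vanishes on a set of positive measure. By Lemma \ref{lem:identity} it vanishes on $\Omega_P$. By Proposition \ref{prop:closing}, $G(T_u(\rho_0),v)$ then vanishes on a nonempty open subset of each $D^L\times D^j$, and hence on all of it. By density,
\begin{equation}\label{eq:window}
G=0\quad\text{on }\RR\times D^j .
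\end{equation}

(i) Take $j=1$ and $G(\rho,z)=h(T_z(\rho))-h(\rho)$. If the claim failed, \eqref{eq:window} would hold. For $\rho\in\RR$ we would get $h(\rho)=h(T_a^N(\rho))\to h(\rho^*(a))$, so $h$ would be constant on $\RR$.

(ii) Let $R\leq d^2$ be the dimension of the span of $\RR$. We may assume $R\geq2$. Take $j=R-1$, and let $G(\rho,v)$ be the Gram determinant of the $R$ states
\[
\rho,\quad T_{v_1}(\rho),\quad\dots,\quad T_v(\rho).
\]
It suffices to show that \eqref{eq:window} fails.

Choose words $u_1,\dots,u_R$ over $D$ such that the states $T_{u_i}(\rho^*(a))$ are linearly independent. For large $M$, the word $a^Mu_1\cdots a^Mu_R$ defines a mixing channel, and its periodic solution passes close to all these states. Let $Q$ be the length of this word.

For $1\leq i\leq Q$, let $s_i$ be the largest dimension of the span of $\rho^*(w),\dots,\rho^*(\theta^{i-1}w)$ over $w\in\Omega_Q$. Then $s_1=1$ and $s_Q=R$. As in the definition of regular words, there is a $w$ such that all these maxima are attained at all its shifts. If $s_{i+1}=s_i$, each state of the corresponding solution is a combination of the $i$ preceding ones, so $s_i=s_Q=R$. The sequence $s_i$ thus increases strictly until it reaches $R$, and $s_R=R$. Hence $G\neq0$ at $(\rho^*(w),w_1,\dots,w_{R-1})$.
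\end{proof}

Because Theorem \ref{th:main} allows nonlinear readouts, the constant $c$ can also be replaced by the output of a second reservoir.

\begin{corollary}\label{cor:two}
Let $T^1$ and $T^2$ be analytic QRC systems with the ESP, of dimensions $d_1$ and $d_2$, with the same input sets $D\subset D_n$. Let $h_1$ and $h_2$ be analytic readouts with values in $\mathbb R^m$, and let $P\geq d_1^2+d_2^2-2$. If the two outputs at time zero agree on a set of $P$-periodic inputs of positive measure, then the two output filters are equal.
\end{corollary}

\begin{proof}
We may assume that $h_1(\rho^1)-h_2(\rho^2)$ does not vanish for all pairs of states. The system $T^1_z\otimes T^2_z$ is admissible, and its fixed points $\rho^*(w)$ are the tensor products of those of the two factors. Give it the analytic readout
\[
h(\rho)=\big(\rho-\rho^1\otimes\rho^2,\ h_1(\rho^1)-h_2(\rho^2)\big),
\]
where $\rho^1$ and $\rho^2$ are the marginals of $\rho$.

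Product states are parametrized by a convex body of dimension $d_1^2+d_2^2-2$, in which $h^{-1}(0)$ is the zero set of a nonzero analytic map. Hence $\dim h^{-1}(0)<P$, and Theorem \ref{th:main} gives $h=0$ on $\RR$. Every input has a solution in $\RR$, and its marginals are the unique solutions of the two systems. Their outputs therefore agree.
\end{proof}

\subsection{Optimality of the periods}

The periods in Theorem \ref{th:main}, Corollary \ref{cor:single}(i), and Corollary \ref{cor:two} cannot be lowered, even under the contractivity hypothesis of \cite{MO}.

\begin{theorem}\label{th:sharp}
Each of the following occurs for QRC systems with inputs in $[-1,1]$ that are affine in $z$ and uniformly strictly contractive in the trace norm.

(i) Given any linear readout $h$ of rank $m$ and any $1\leq P<d^2-m$, the output equals $h(I/d)$ for all $P$-periodic inputs, but the output filter is not constant.

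(ii) Given $1\leq k\leq d^2-2$, a polynomial readout with $\dim h^{-1}(0)=k$ has zero output for all inputs of period at most $k$, but its output filter is not constant.

(iii) Given $1\leq P<d^2$, an observable has a nonconstant output filter, but its output is constant in time for each $P$-periodic input.

(iv) Given $1\leq P<d_1^2+d_2^2-2$, two systems of dimensions $d_1$ and $d_2$, with one observable each, agree on all $P$-periodic inputs but have different output filters.
\end{theorem}

\begin{proof}
We define the systems in Bloch coordinates, with a prime denoting the updated value. Coordinates that are not mentioned are sent to zero. By Section \ref{sec:qdef}, all the maps below are contractive channels when $\epsilon>0$ is small.

The {\it delay line} of length $\ell\leq d^2-1$ is given by
\[
x_1'=\epsilon z,\qquad x_{i+1}'=\epsilon x_i\quad(1\leq i<\ell).
\]
Its solution is $x_{i,t}=\epsilon^iz_{t-i+1}$ for $i\leq\ell$.

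(i) Since $P\leq d^2-1-m$, we can choose $B_1,\dots,B_P$ orthogonal to all the $O_i$, and $B_{P+1}$ proportional to the traceless part of $O_1$. Use the delay line of length $P$, together with
\[
x_{P+1}'=\epsilon^{P+1}z-\epsilon x_P .
\]
The output is $h(I/d)$ plus $(z_t-z_{t-P})$ times a fixed nonzero vector.

(ii) Use the delay line of length $k+1$ and the readout
\[
h=\Big(\prod_{i=1}^k(\epsilon^ix_1-x_{i+1}),\ x_{k+2},\dots,x_{d^2-1}\Big).
\]
Its zero set is the intersection of $\SH$ with a finite union of $k$-dimensional subspaces. The first output is a nonzero multiple of $\prod_{i=1}^k(z_t-z_{t-i})$, and the others vanish.

(iii) Use the delay line of length $P$ and the observable $\sum_{i\leq P}\epsilon^{-i}B_i$. The output is $z_t+\dots+z_{t-P+1}$.

(iv) Let $N=d_1^2+d_2^2-2$ and take distinct $\lambda_1,\dots,\lambda_N\in(0,\epsilon)$. As $P<N$, there are real numbers $\gamma_i$ with
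\begin{equation}\label{eq:fractions}
\frac{1-s^P}{\prod_i(1-\lambda_is)}=\sum_{i=1}^N\frac{\gamma_i}{1-\lambda_is}.
\end{equation}
Distribute the $N$ equations $x_i'=\lambda_ix_i+\epsilon z$ between the Bloch coordinates of the two systems. Read out $\sum\gamma_ix_i$ on the first system and $-\sum\gamma_ix_i$ on the second. The difference of the outputs is $\epsilon$ times \eqref{eq:fractions} applied to $\mathbf z$, where $s$ is the unit delay on bounded sequences. It vanishes exactly when $\mathbf z$ is $P$-periodic.
\end{proof}

\begin{example}\label{ex:finite}
Condition \eqref{eq:tradeoff} is not sufficient for finite input sets. Take a qubit with coordinates $(x_1,x_2,x_3)=(\langle\sigma^x\rangle,\langle\sigma^y\rangle,\langle\sigma^z\rangle)$, and two inputs that act by
\begin{align*}
a:\ \mathbf x&\mapsto\big(\epsilon+\tfrac12x_1,\ \epsilon(x_1-\epsilon),\ 0\big),\\
b:\ \mathbf x&\mapsto\big(\epsilon-\tfrac23x_1,\ 0,\ \epsilon x_2\big).
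\end{align*}
At $\epsilon=0$ these are strictly contractive Pauli channels with positive definite Choi matrices. They therefore remain strictly contractive channels for small $\epsilon>0$.

Measure $\sigma^z$, so that $d^2-m=3$. The output at time $t$ is $\epsilon^2(x_{1,t-2}-\epsilon)$ if $(z_{t-1},z_t)=(a,b)$, and it is zero otherwise. Both $aba$ and $abb$ move $x_1$ along the cycle
\[
\epsilon\to3\epsilon/2\to0\to\epsilon .
\]
The output thus vanishes for every $3$-periodic input. After the history $\cdots aaab$, however, it equals $\epsilon^3$.
\end{example}

\section{Discussion}\label{sec:discussion}

Condition \eqref{eq:tradeoff} describes an exact exchange between measuring and driving. Under full tomography, constant inputs decide whether a reservoir responds. Each observable that is left unmeasured costs one more step in the period of the test input. The worst-case period is exponential in the number of qubits when few observables are measured, but it can be much smaller for a particular system. Indeed, the proof of Theorem \ref{th:main} uses only $r_P<P$, so by Theorem \ref{th:rank} every $P>e$ also works.

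The following example shows the difference between constant and periodic inputs in a physical model.

\begin{example}\label{ex:qubit}
Consider the driven qubit proposed in \cite{MO} as a well-designed reservoir. It evolves for a time $\Delta\tau>0$ with Hamiltonian $z\sigma^x/2$, $z\in[0,1]$, and jump operator $\sigma^-$ at rate $\gamma>0$. The system is analytic, and $T_0$ is an amplitude damping channel, which is mixing. Hence the system is admissible.

The fixed points computed in \cite{MO} satisfy $\langle\sigma^x\rangle=0$ and
\[
\langle\sigma^y\rangle^2=\frac{4\gamma^2z^2}{(\gamma^2+2z^2)^2},\qquad
\langle\sigma^z\rangle=\frac{-\gamma^2}{\gamma^2+2z^2}.
\]
So the readout $h=(\langle\sigma^x\rangle,g)$, with
\[
g=\langle\sigma^y\rangle^2+2\langle\sigma^z\rangle\big(1+\langle\sigma^z\rangle\big),
\]
vanishes at the fixed point of every input.

Its output is nevertheless not trivial. With $\kappa=\exp(-\gamma\Delta\tau)$, the channel $T_0$ multiplies both $\langle\sigma^y\rangle^2$ and $1+\langle\sigma^z\rangle$ by $\kappa$. Applied to the fixed point of an input $z>0$, it gives
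\[
g=2\kappa(\kappa-1)\Big(\frac{2z^2}{\gamma^2+2z^2}\Big)^2\neq0 .
\]
The set $h^{-1}(0)$ lies on an ellipse, so Theorem \ref{th:main} applies with $P=2$. Almost every alternation between two input values therefore reveals the response that constant inputs miss.
\end{example}

As in \cite{MO}, all our statements concern exact expectation values. They decide whether a response exists, and they give no lower bound on its size. In Theorem \ref{th:sharp}(i), for instance, the response is of order $\epsilon^{P+1}$.

\section{Conclusions}\label{sec:conclusions}

We have extended the fixed-point characterization of trivial quantum reservoirs from the density matrix to measured outputs. For analytic systems with one mixing channel, the output is trivial exactly when the readout is constant on the fixed points of products of $P$ channels, where $P$ is any integer larger than the dimension of the level set. This bound is optimal. The same method determines the effective dimension of the reservoir from its fixed points and gives the optimal period for comparing two reservoirs.

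Three questions remain open. For arbitrary encodings, the optimal period lies between $d^2-m$ and the quadratic bound of Theorem \ref{th:general}, and Example \ref{ex:finite} shows that the lower value does not always work. For linear readouts, Theorem \ref{th:sharp}(i) rules out each shorter period separately, but it does not rule out tests that combine several shorter periods. Finally, the period $2d^2-2$ in Corollary \ref{cor:single}(ii) cannot be replaced by one below $d^2$, and we do not know whether $d^2$ suffices.

\end{document}
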